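# One Question per Dimension: A Sharp 45° Threshold for Key-Term Selection in Conversational Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational bandit algorithms ask users about key terms to obtain information that their recommendations fail to collect. FedConPE assumes that every unit vector in $\mathbb R^d$ has inner product at least $C$ with some key term, and it tries to fill an arbitrary information deficit with at most $d$ terms. We ask for which $C$ this can be done at a dimension-free cost by $d$ terms that are asked equally often. The answer is exactly $C>1/\sqrt2$. In that range, for every positive semidefinite $D$ of trace $d$, some $d$ key terms satisfy $\sum_j k_jk_j^\top\succeq c(C)D$, with $c(C)>0$ independent of $d$. For $C\le1/\sqrt2$, the factor can be $2/d$ or smaller. The best general rounding theorem we know gives a factor of order $d^{-2}$. We also show that FedConPE's own selection rule fails for every $C<1$ and can cause nearly linear regret.

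## 1 Introduction

A recommender system learns a user's preferences only in the directions that its recommendations explore. Conversational bandits [Zhang et al., 2020] add a second source of information, namely questions about key terms. In the federated algorithm FedConPE [Li et al., 2024], each client reports the directions in which its information matrix is deficient. The server answers with at most $d$ key terms.

With $d$ vectors in dimension $d$, nothing is redundant. Statisticians call such a design *saturated*. One approximate linear dependence among the chosen vectors leaves a direction unexplored, and existing results do not rule this out.

- Li et al. choose the key term nearest to each deficient eigenvector. Their proof that this works contains an error, and the conclusion is false (Section 3.1).
- Rounding theorems for experimental design lose a constant factor with $2d$ vectors, but a factor of order $d^2$ with $d$ vectors [Lau et al., 2025].
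- Restricted invertibility [Spielman and Srivastava, 2012] selects $(1-\epsilon)d$ well-separated vectors, but its guarantee vanishes as $\epsilon\to0$.

FedConPE's richness assumption offers more than these general theorems use: the key terms form a net of the sphere, with covering angle at most $\arccos C$. We ask how small this angle must be for one question per dimension to suffice.

Our contributions are the following.

- For every covering angle below $45^\circ$, we prove that $d$ equally weighted key terms fill any deficit at a dimension-free cost (Theorem 1).
- We prove that this fails at $45^\circ$, and we bound the attainable constant at every smaller angle (Theorem 2).
- We give an instance on which the published regret bound of FedConPE fails (Theorem 3), and we explain how to repair the algorithm.

Appendix F discusses related work.

## 2 Problem Formulation

### 2.1 Key Terms and Information Deficits

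Let $\mathcal K$ be a finite set of unit vectors in $\mathbb R^d$, where $d\ge2$, and let $C\in(0,1)$. Asking about $k\in\mathcal K$ returns $\langle k,\theta^*\rangle$ plus noise, and so adds $kk^\top$ to the information matrix. We use Assumption 2 of Li et al. [2024].

**Assumption 1** ($C$-richness). For every unit vector $v$, some $k\in\mathcal K$ has $\langle k,v\rangle\ge C$.

Equivalently, $\operatorname{conv}\mathcal K$ contains the ball of radius $C$.

In phase $\ell$ of FedConPE, a client has an information matrix $V$ and needs all eigenvalues to reach a level $s_\ell$. Conversations must therefore dominate the *deficit* $(s_\ell I-V)_+$ in the positive semidefinite (PSD) order.

### 2.2 Saturated Designs

Let $e_d(C)$ be the largest $\lambda$ with the following property. For every $C$-rich $\mathcal K\subset\mathbb R^d$ and every PSD matrix $D$ of trace $d$, there are $k_1,\dots,k_d\in\mathcal K$ such that
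$$\sum_{j=1}^d k_jk_j^\top\succeq\lambda D .$$
Taking traces shows that $e_d(C)\le1$. Our question is whether $e_d(C)$ stays bounded away from zero as $d$ grows.

## 3 Construction & Theoretical Analysis

### 3.1 Challenges

**Nearest terms.** Lemma 7 of Li et al. [2024] expands $(cv+x)(cv+x)^\top$ for $x\perp v$ and omits the cross terms. These terms matter. For orthonormal $v_1,\dots,v_r$, put
$$h=\frac{v_1+\dots+v_r}{\sqrt r},\qquad k_j=\frac{v_j-h/\sqrt r}{\sqrt{1-1/r}} .\tag{1}$$
Then $\langle k_j,v_j\rangle=\sqrt{1-1/r}$, yet every $k_j$ is orthogonal to $h$.

**Rounding a fractional design.** If $Cv=\sum_kp_kk$ is a convex combination, Jensen's inequality gives $\sum_kp_kkk^\top\succeq C^2vv^\top$, as in Elfving [1952]. Applied to the eigenvectors of $D$, this gives a fractional design of total weight $n$ that dominates $C^2(n/d)D$. Lau et al. [2025, Theorem 1.1 and (3.1)] round any design of weight $n\ge d$ to $n$ vectors, keeping a factor $(1-\sqrt{(d-1)/n})^2$ in the PSD order. Hence $2d$ terms dominate $C^2D/6$ for every $C$. For $d$ terms, the same argument gives only
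$$e_d(C)\ge C^2/(4d^2).\tag{2}$$

### 3.2 Intuition behind the Threshold

Let $\alpha=\arccos C$. A unit vector can be rounded without bias to a multiple of a key term, with error variance at most $\tan^2\alpha$. Rounding a random orthonormal basis gives a matrix $I+\Xi$. When we invert it by elimination, correcting one error creates new errors whose total variance is $\tan^2\alpha$ times as large. This process is subcritical exactly when $\alpha<45^\circ$.

That argument controls most singular values, but not the smallest. Our construction therefore has three steps.

1. **Reserve** a small random subspace $E$. Prepare a distribution on key terms that has little rounding error inside $E$ and reaches every direction (Lemma 3).
2. **Cover** almost all of $E^\perp$, so that the uncovered subspace is close to $E$ (Lemma 2).
3. **Finish** with exactly as many terms as there are uncovered dimensions (Lemma 6). We condition on the few badly behaved coordinates and use Gaussian concentration to steer the others into an almost orthogonal matrix.

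### 3.3 Theoretical Analysis

Theorems 1, 2 and 3 are proved in Appendices C, D and E.

**Theorem 1** (Below $45^\circ$). *For every $C>1/\sqrt2$ there is $c(C)>0$ such that $e_d(C)\ge c(C)$ for all $d$.*

*Remark 1.* This improves (2) by a factor of order $d^2$. For $D=I$, it says that every net with a fixed covering angle below $45^\circ$ contains a basis with $\lambda_{\min}(\sum_jk_jk_j^\top)\ge c$. The standard guarantee for a maximum-volume basis is $C^2/d$.

**Theorem 2** (Upper bound). *For all $d$ and $C$,*
$$\sqrt{e_d(C)}\le\big(C-\sqrt{1-C^2}\big)_++\sqrt{2/d}.$$

*Remark 2.* Together, the two theorems show that
$$\inf_d e_d(C)>0\quad\Longleftrightarrow\quad C>1/\sqrt2 .$$
The threshold is caused by saturation, since $2d$ terms suffice for every $C>0$.

**Theorem 3** (Failure of the nearest-term rule). *Fix $C<1$, any value of FedConPE's parameter $N$, and confidence parameter $0.01$. There is a $d$ such that, for all large $T$, some instance with $M=\lceil\sqrt T\rceil$ clients satisfies the assumptions of Li et al. and causes regret $\Omega(T/\sqrt{\log T})$ with probability at least $0.02$.*

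*Remark 3.* The published bound would be $\widetilde O(T^{3/4})$ on these instances. Its proof uses the key terms only to dominate the deficit. For $C>1/\sqrt2$, Theorem 1 restores that inequality with $d$ terms and one common repetition count, and the conversation budget changes by a factor depending only on $C$. Theorem 1 is an existence result, and its constant is very small. The $2d$-term design of Section 3.1 is a polynomial-time repair for every $C$.

## 4 Conclusion

One question per dimension fills every information deficit at a dimension-free cost if and only if the covering angle is below $45^\circ$. We have not determined the best constant in Theorem 1, and we have no efficient algorithm for it. Our obstruction at $45^\circ$ uses equal weights and an anisotropic deficit. It does not settle what happens at larger angles when $D=I$ or when unequal weights are allowed.

## References

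- Allen-Zhu, Liao and Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.
- Batson, Spielman and Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Boucheron, Lugosi and Massart. *Concentration Inequalities*. Oxford, 2013.
- Davidson and Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Dong and Rudelson. Approximately Hadamard matrices and Riesz bases in random frames. arXiv:2207.07523, 2022.
- Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- Goreinov, Tyrtyshnikov and Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.
- Kyng and Sachdeva. Approximate Gaussian elimination for Laplacians. FOCS, 2016.
- Lau, Wang and Zhou. Experimental design using interlacing polynomials. SOSA, 2025. arXiv:2410.11390.
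- Lee and Sun. Constructing linear-sized spectral sparsification in almost-linear time. FOCS, 2015.
- Li, Liu and Lui. FedConPE: Efficient federated conversational bandits with heterogeneous clients. IJCAI, 2024. arXiv:2405.02881.
- Liu et al. Leveraging the power of conversations: Optimal key term selection in conversational contextual bandits. arXiv:2505.21393, 2025.
- Sengupta and Pautov. On the submatrices with the best-bounded inverses. arXiv:2604.05944, 2026.
- Spielman and Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.
- Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Wang, Liu, Li and Lui. Efficient explorative key-term selection strategies for conversational contextual bandits. AAAI, 2023.
- Zakharov. Spherical sets avoiding orthonormal bases. Preprint, 2023.
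- Zhang, Xie, Li and Lui. Conversational contextual bandit: Algorithm and application. WWW, 2020.

## Appendix A: Summary of Notations

| Symbol | Meaning |
|---|---|
| $P_E$ | Orthogonal projection onto $E$ |
| $F\ominus Z$ | Orthogonal complement of $Z$ within $F$ |
| $\mathcal M(w)$ | Second-moment matrix $\mathbb E\,ww^\top$ |
| $s_{\min}$ | Smallest singular value |
| $\mathsf I(\cdot\,;\cdot)$ | Mutual information, in nats |
| $\vartheta$, $b$ | $\vartheta=C^{-2}-1$ and $b=1/(2C^2-1)$ |

In Appendix C we assume $C>1/\sqrt2$, so $\vartheta<1$. There $o(\cdot)$ refers to $d\to\infty$ with the other parameters fixed, and $\widetilde O(\cdot)$ hides powers of $\log d$. Both are uniform in $\mathcal K$ and $D$.

## Appendix B: Preliminaries

We use the following known facts. For (F1) and (F3), see Davidson and Szarek [2001] and Boucheron et al. [2013].

**(F1) Gaussian and spherical concentration.**

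- A standard Gaussian vector lies within distance $\sqrt{2a}+t$ of any given set of Gaussian measure at least $e^{-a}$, except with probability $e^{-t^2/2}$.
- The singular values of a standard Gaussian $p\times q$ matrix, $q\le p$, lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.
- The projection of a unit vector onto a uniformly random $q$-dimensional subspace of $\mathbb R^p$ has norm at most $\sqrt{q/p}+t$, except with probability $e^{-(p-2)t^2/2}$.

**(F2) Matrix Chernoff** [Tropp, 2012]. A sum $S$ of independent PSD $d\times d$ matrices of norm at most $R$ has $\|S\|\le e\|\mathbb ES\|+Rt$, except with probability $de^{-t}$.

**(F3) Talagrand–Bousquet.** A sum $S$ of independent centered vectors of norm at most $R$ satisfies, except with probability $e^{-t}$,
$$|S|\le\mathbb E|S|+\sqrt{2t\big(\|\mathcal M(S)\|+2R\,\mathbb E|S|\big)}+Rt .$$

**(F4) Transportation** [Talagrand, 1996]. The monotone coupling of a law $\pi$ on $\mathbb R$ with $N(0,1)$ has mean squared error at most $2\,\mathrm{KL}(\pi\,\|\,N(0,1))$.

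**(F5) Lieb–Thirring.** For PSD $G,Q$ and an integer $\nu\ge1$, we have $\operatorname{tr}(G^{1/2}QG^{1/2})^\nu\le\operatorname{tr}(G^\nu Q^\nu)$.

**(F6) Restricted invertibility** [Spielman and Srivastava, 2012]. Suppose a matrix with $p$ columns has $r$ singular values at least $a$, and let $t\in(0,1)$. Then some $\lfloor(1-t)^2r\rfloor$ columns form a matrix with $s_{\min}\ge ta\sqrt{r/p}$. This is their theorem applied to the top $r$ right singular vectors.

## Appendix C: Proof of Theorem 1

The proof needs six lemmas.

**Lemma 1** (Unbiased rounding). *Every $x\ne0$ can be written, measurably in $x$, as $x=\sum_i\lambda_ik_i$ with $\lambda_i\ge0$ and at most $d$ key terms, each satisfying $\langle k_i,x\rangle\ge|x|/b$. We call these terms the neighbors of $x$.*

*For $|x|=1$, let $x+\xi$ equal $k_i/\langle k_i,x\rangle$ with probability $\lambda_i\langle k_i,x\rangle$. Then*
$$\mathbb E\xi=0,\qquad\xi\perp x,\qquad|x+\xi|\le b,\qquad\mathbb E|\xi|^2\le\vartheta .$$

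*Proof.* Assume $|x|=1$. The ray through $x$ meets a facet of $\operatorname{conv}\mathcal K$ with unit normal $u$ and offset $t\ge C$. A fixed triangulation of the facets gives $x=\sum_i\lambda_ik_i$ with $\langle k_i,u\rangle=t$. Any two of these terms have inner product at least $2t^2-1$, and $\sum_i\lambda_i\ge1$. Therefore $\langle k_i,x\rangle\ge1/b$ and $a:=\langle x,u\rangle\ge t$.

The first three properties of $\xi$ follow directly. For the last, put $V=\mathbb E|\xi|^2$. Since $\langle x+\xi,u\rangle=t|x+\xi|$,
$$t^2(1+V)=a^2+\mathbb E\langle\xi,u\rangle^2\le a^2+(1-a^2)V .$$
Hence $V\le(a^2-t^2)/(a^2+t^2-1)$. Because $t^2>1/2$, this bound increases with $a^2$. So $V\le t^{-2}-1\le\vartheta$. ∎

In the next two lemmas, $E$ is a uniformly random subspace of dimension $m=\lceil\delta d\rceil$.

**Lemma 2** (Elimination). *There is $c_1=c_1(C)\ge1$ such that, for fixed $\delta,\epsilon\in(0,1/2)$, the subspace $E$ has the following property with probability $1-o(1)$. For every PSD $\Sigma$ with $\operatorname{tr}\Sigma\le3d$, there are $d\times(d-m)$ matrices $K,U$ and a $d\times d$ matrix $W$ such that:*

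1. *the columns of $K$ are multiples of key terms, of norm at most $b$, and the columns of $U$ form an orthonormal basis of $E^\perp$;*
2. *$\|W\Sigma^{1/2}\|_F^2\le c_1d$ and $\|P_E(W-I)\Sigma^{1/2}\|_F^2\le c_1m$;*
3. *at most $\epsilon d$ singular values of $WK-U$ exceed $\epsilon$.*

*Proof.* **Targets.** Put $\vartheta'=(1+\vartheta)/2$. Fix a large integer $B$ and let $\beta=1/B$. Take a Haar orthonormal basis $u_1,\dots,u_d$ whose last $m$ vectors span $E_{B+1}:=E$. Split the other indices into nearly equal blocks $I_1,\dots,I_B$.

Let $U_a$ be the matrix of block $a$, let $E_a$ be its span, and write $P_a=P_{E_a}$ and $\omega_a=\dim E_a/d$. For large $d$, we have $\omega_a\le\beta$ when $a\le B$. All coordinates below are taken in the basis $(u_i)$.

Let $S_a$ be independent matrices, each distributed as the square root of the Gram matrix of $|I_a|$ independent uniform unit vectors. By polar decomposition, the columns $x_j$, $j\in I_a$, of $U_aS_a$ are independent uniform unit vectors. Given these columns, the remaining $u_i$ form a Haar basis of $E_a^\perp$. By (F1), $\|S_a-I\|\le2\sqrt\beta$ with probability $1-o(1)$.

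Round the $x_j$ independently by Lemma 1, and let $K$ have columns $x_j+\xi_j$. Consider $\mathcal M(\xi)$ for a uniform target, and let $H$ be the span of its eigenvectors with eigenvalue above $(\log d)/d$. Then $\dim H\le d/\log d$. For $j\in I_a$, define
$$\zeta_j=(I-P_a)(I-P_H)\xi_j .$$

With probability $1-o(1)$, the targets satisfy the following for all $a,a'$, all $j\in I_a$, and each of the at most $d$ values of $\xi_j$. Expectations are over the rounding only.

- $\|\zeta_j\|_\infty=\widetilde O(d^{-1/2})$ and $\mathbb E|P_{a'}\zeta_j|^2\le\omega_{a'}\vartheta'$. This is (F1) in $E_a^\perp$, provided $\vartheta/(1-\beta)<\vartheta'$.
- $\|\sum_{j\in I_a}\mathcal M(\zeta_j)\|=\widetilde O(1)$. This follows from (F2), applied to the independent matrices $\mathcal M((I-P_H)\xi_j)$.
- $|P_a\xi_j|\le4b\sqrt\beta$. Indeed $\xi_j\perp x_j$, and Bernstein's inequality gives $\sum_{i\in I_a\setminus\{j\}}\langle x_i,\xi_j\rangle^2\le2b^2\beta$.

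Fix such targets.

**An approximate inverse.** Put $W_0=I$ and
$$W_a=(I-A_a)W_{a-1},\qquad A_a=\sum_{j\in I_a}W_{a-1}\zeta_ju_j^\top .$$
Let $v_a=(1/\vartheta'-\omega_1-\dots-\omega_a)^{-1}$. Since $\vartheta'<1$, we have $0<v_a\le v:=\vartheta'/(1-\vartheta')$.

Call $W_a$ *regular* if $\|W_a\|=\widetilde O(1)$ and, for every $j$ in a later block and every $a'$,
$$\|W_a\zeta_j\|_\infty=\widetilde O(d^{-1/2})\ \text{ for all values of }\zeta_j,\qquad\mathbb E_{\zeta_j}|P_{a'}W_a\zeta_j|^2\le\omega_{a'}v_a .$$
The hidden powers of $\log d$ may depend on $a$. The matrix $W_0$ is regular.

Condition on a regular $W_{a-1}$. For fixed $z$, we have $W_az=W_{a-1}z-S$, where
$$S=\sum_{j\in I_a}\langle W_{a-1}z,u_j\rangle\,W_{a-1}\zeta_j$$
has independent centered summands. Thus
$$\mathbb E|P_{a'}S|^2\le\omega_{a'}v_{a-1}|P_aW_{a-1}z|^2.\tag{3}$$

Now let $z$ be one of the at most $d^2$ values of the later $\zeta_j$. The summands of $S$ then have norm $\widetilde O(d^{-1/2})$ and coordinates $\widetilde O(1/d)$, and $\|\mathcal M(S)\|=\widetilde O(1/d)$. Apply Hoeffding's inequality to each coordinate of $S$. Apply (F3) to $P_{a'}S$ and to the scalar $\langle P_{a'}W_{a-1}z,S\rangle$. With probability $1-o(1)$, all such $z$ satisfy $\|W_az\|_\infty=\widetilde O(d^{-1/2})$ and
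$$|P_{a'}W_az|^2\le|P_{a'}W_{a-1}z|^2+\omega_{a'}v_{a-1}|P_aW_{a-1}z|^2+o(1).$$

Averaging over $z=\zeta_j$ bounds the right side by $\omega_{a'}(v_{a-1}+\omega_av_{a-1}^2)+o(1)$. This is at most $\omega_{a'}v_a$, because $v_a=v_{a-1}+\omega_av_{a-1}v_a$. Also $\|A_a\|=\widetilde O(1)$ by (F2). So all the $W_a$ are regular with probability $1-o(1)$.

**Frobenius bounds.** Stop the martingale $(W_a)$ at the first irregular matrix, and let $W$ be its final value. For fixed $z$, put
$$r_a=\max_{a'}\ \omega_{a'}^{-1}\,\mathbb E|P_{a'}(W_a-I)z|^2 .$$
Orthogonality of increments and (3) give $r_a\le r_{a-1}+v(|P_az|^2+\omega_ar_{a-1})$. Hence $r_B\le ve^v|z|^2$. We sum this over the columns $z$ of $\Sigma^{1/2}$, and also over those of $I$.

For $j\in I_a$, put $p_j=P_aW_{a-1}\zeta_j$. When $W_{a-1}$ is regular, $|p_j|^2$ has conditional mean at most $\beta v$. By Markov's inequality, for a suitable $c_1(C)$, some outcome with no stopping satisfies item 2 together with
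$$\|W\|_F^2\le c_1d,\qquad\sum_j|p_j|^2\le c_1\beta d .$$

**The residual.** The matrix $A_{a'}$ vanishes on $E_a$ whenever $a'\ne a$. So for $j\in I_a$,
$$W_{a-1}(u_j+\zeta_j-p_j)=u_j+(I-P_a)W_{a-1}\zeta_j .$$
The factor $I-A_a$ maps this vector to $u_j-p_j\in E_a$, which all later factors fix. Consequently
$$W(x_j+\xi_j)-u_j=-p_j+W(x_j-u_j+P_a\xi_j+p_j)+W(I-P_a)P_H\xi_j .$$
The last terms form a matrix of rank at most $B\dim H=o(d)$. By Cauchy–Schwarz, the other terms form a matrix of nuclear norm $O(\sqrt\beta\,d)$, with a constant depending only on $C$. Item 3 follows when $B$ is large enough. ∎

**Lemma 3** (The reserved distribution). *There is $c_2=c_2(C)\ge2$ such that, for fixed $\tau\in(0,1)$ and $\delta\le\tau/c_2$, the subspace $E$ has the following property with probability $1-o(1)$. For every PSD $D$ of trace $d$, there is a positive definite $\Sigma$ with*
$$\operatorname{tr}\Sigma\le3d,\qquad\Sigma\succeq\delta^{-1}P_E+(\tau/c_2)D,$$
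*and there are random vectors $x\sim N(0,\Sigma)$ and $X=x+\xi$ such that:*

1. *$\mathbb E[\xi\mid x]=0$ and $\mathcal M(X)\preceq(c_2/\tau)\Sigma$;*
2. *$|\Sigma^{-1/2}P_E\xi|^2\le\tau m$ and $\mathcal M(\Sigma^{-1/2}P_E\xi)\preceq\tau I$;*
3. *on an event $A$ determined by $x$, of probability at least $0.999$, the vector $X$ is a multiple of a key term and $|X|^2\le c_2d$.*

*Proof.* Set $\sigma=1/(500b)$, $c_3=10^6b^2$, $t=\tau/c_3$ and $\eta=10^{-5}\sigma^2t$. We take $c_2$ large enough that $\delta\le10^{-5}t$. Let $\Sigma_0=\delta^{-1}P_E+\sigma^2(I-P_E)$.

Let $A$ be the set of $x\ne0$ such that:

- (a) $|x|^2\le10^5d$;
- (b) $|x-P_Ex|\le|x|/(2b)$;
- (c) every neighbor $k$ of $x$ has $\operatorname{dist}(P_Ek,\mathbb RP_Ex)^2\le t$.

Outside $A$, put $X=x$. On $A$, the neighbors satisfy $\langle k_i,P_Ex\rangle\ge|x|/(2b)$, and we put
$$X=\frac{|P_Ex|^2}{\langle k_i,P_Ex\rangle}\,k_i\quad\text{with probability}\quad\frac{\lambda_i\langle k_i,P_Ex\rangle}{|P_Ex|^2}.$$
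Then $\mathbb E[X\mid x]=x$, $|X|\le2b|x|$ and $\xi\perp P_Ex$. By (a) and (c), we always have $|\xi|^2\le c_3d$ and $|P_E\xi|^2\le\tau d$.

**Choosing $\Sigma$.** Let $\mathcal S$ be the compact convex set of matrices $\Sigma_0+\Delta+\Delta'$ with
$$\Delta,\Delta'\succeq0,\qquad\operatorname{tr}\Delta\le2\eta d,\qquad\Delta'=P_E\Delta'P_E,\qquad\operatorname{tr}\Delta'\le d .$$
Write $Q_\Sigma$ for $\mathcal M(\xi)$ under $x\sim N(0,\Sigma)$. It is continuous on $\mathcal S$, because $\xi$ is bounded and these Gaussians are nondegenerate. Brouwer's theorem gives $\Sigma\in\mathcal S$ with
$$\Sigma=\Sigma_0+\eta\,(D+Q_\Sigma/c_3)+\tau^{-1}P_EQ_\Sigma P_E .$$
This identity gives the bounds on $\Sigma$, item 1, and the matrix bound in item 2. The other bound in item 2 follows from $|\Sigma^{-1/2}P_E\xi|^2\le\delta|P_E\xi|^2$.

**The probability of $A$.** Since $\Sigma\succeq\Sigma_0$, we have $|x|^2\ge d/2$ with probability $1-o(1)$. Also $\mathbb E|x-P_Ex|^2\le2\sigma^2d$. By Markov's inequality, (a) or (b) fails with probability at most $10^{-4}+o(1)$.

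For (c), first draw $x\sim N(0,\Sigma_0)$ and average over $E$. Given $x$ and $P_Ex$, the neighbors are fixed, and $E\ominus\mathbb RP_Ex$ is uniform in $\{x,P_Ex\}^\perp$. By (F1), condition (c) fails with probability at most $de^{-td/4}$. So, with probability $1-o(1)$ over $E$, the set where (c) fails has $N(0,\Sigma_0)$-measure at most $e^{-td/20}$.

Every $\Sigma\in\mathcal S$ satisfies
$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\Sigma_0)\big)\le\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}(\Delta+\Delta')\big)\le(\eta/\sigma^2+\delta/2)\,d .$$
For any laws $\pi,\pi_0$ and any event $\mathcal B$, we have $\pi(\mathcal B)\le(\mathrm{KL}(\pi\|\pi_0)+\log2)/\log(1/\pi_0(\mathcal B))$. Hence (c) fails under $N(0,\Sigma)$ with probability at most $3\cdot10^{-4}+o(1)$. This proves item 3. ∎

**Lemma 4** (Bounded samples are not too rare). *Let $\nu\ge5$ be an integer. For $i=1,2,3$, let $w^{(i)}\in\mathbb R^{n_i}$ be jointly distributed, with*
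$$n_i\ge q,\qquad\mathcal M(w^{(i)})\preceq I/n_i,\qquad\Pr(|w^{(i)}|>1)\le2^{-\nu}.$$
*Take $q$ independent copies of the triple. With probability at least $\frac12(1-9\cdot2^{-\nu})^q$, all three sums $\sum_jw_j^{(i)}w_j^{(i)\top}$ have norm at most $4\nu+8$.*

*Proof.* Consider one component and drop the index $i$. Let $S_j$ be the sum after $j$ samples, and define
$$u_j=4\nu+8j/n,\qquad\Psi_j=(4\nu)^\nu n^{-1}\operatorname{tr}(u_jI-S_j)^{-\nu}.$$
Then $\Psi_0=1$. Put $G=(u_{j+1}I-S_j)^{-1}$. Call the next sample *acceptable* if $|w|\le1$ and $w^\top Gw\le1/(2\nu)$. Such a sample preserves $S_{j+1}\prec u_{j+1}I$.

For $|w|\le1$ we have $(w^\top Gw)^\nu\le w^\top G^\nu w$. By Markov's inequality, a sample is unacceptable with probability at most $2^{-\nu}(1+\Psi_j)$. So while the three potentials sum to at most $6$, the whole triple is acceptable with probability at least $1-9\cdot2^{-\nu}\ge1/2$.

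For acceptable $w$, put $z=G^{1/2}w/\sqrt{1-w^\top Gw}$. Then $|z|^2\le1/\nu$, so $(I+zz^\top)^\nu\preceq I+2\nu zz^\top$. The new resolvent is $G^{1/2}(I+zz^\top)G^{1/2}$. By (F5), the trace of its $\nu$-th power is at most $\operatorname{tr}G^\nu+4\nu\,w^\top G^{\nu+1}w$. Conditioned on the triple being acceptable, this has mean at most
$$\operatorname{tr}G^\nu+\frac{8\nu}n\operatorname{tr}G^{\nu+1}\le\operatorname{tr}(u_jI-S_j)^{-\nu},$$
where the inequality follows from convexity.

Now draw each triple conditioned on being acceptable, and stop if the sum of the potentials exceeds $6$. That sum is a nonnegative supermartingale starting at $3$. So with probability at least $1/2$ it never exceeds $6$. On this event, the independent law has density at least $(1-9\cdot2^{-\nu})^q$ relative to the conditioned law. ∎

**Lemma 5** (Decoupling). *Let $g$ be standard Gaussian on a Euclidean space $F_0$. Suppose $\mathsf I(g;y_0)<\infty$, and let $\mu>0$. There is a subspace $Z_1\subset F_0$ of dimension at most $\mathsf I(g;y_0)/\mu$ with the following property. On an extended probability space, some standard Gaussian $g'$ on $F_0\ominus Z_1$ is independent of $(y_0,P_{Z_1}g)$ and satisfies*
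$$\mathcal M(g-P_{Z_1}g-g')\preceq3\mu I .$$

*Proof.* Choose $Z_1$ of maximal dimension subject to $\mathsf I(P_{Z_1}g;y_0)\ge\mu\dim Z_1$. Put $y=(y_0,P_{Z_1}g)$ and $h=g-P_{Z_1}g$. Maximality and the chain rule give
$$\mathsf I(P_Sh;y)\le\mu\dim S\qquad\text{for every subspace }S\subset F_0\ominus Z_1 .$$

Fix a PSD matrix $Q$ on $F_0\ominus Z_1$. Take coordinates in its eigenbasis, ordered by decreasing eigenvalue. Define $g_i'$ by monotonically transporting the conditional law of $h_i$ given $(y,h_{<i})$ to $N(0,1)$. Then $g'$ is standard Gaussian and independent of $y$. By (F4), for every $r$,
$$\sum_{i\le r}\mathbb E(h_i-g_i')^2\le2\,\mathsf I(h_{\le r};y)\le2\mu r .$$
Summation by parts gives $\operatorname{tr}(Q\,\mathcal M(h-g'))\le2\mu\operatorname{tr}Q$.

As $g'$ ranges over all standard Gaussians independent of $y$, the matrices $\mathcal M(h-g')$ form a convex set. Suppose this set missed the open convex set $\{S:S\prec3\mu I\}$. Separation would give a nonzero PSD $Q$ with $\operatorname{tr}(Q\,\mathcal M(h-g'))\ge3\mu\operatorname{tr}Q$ for every such $g'$. This contradicts the previous paragraph. ∎

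**Lemma 6** (Exact completion). *There is an absolute constant $c_0>0$ such that, for $L\ge2$ and $0<\tau\le c_0/\log L$, there are $\kappa,R,n_0>0$ with the following property.*

*Let $F\subset\mathbb R^d$ have dimension $n\ge n_0$, divisible by $100$. Suppose that $g\sim N(0,I_d)$, $\mathbb E[X\mid g]=g$ and $\mathcal M(X)\preceq LI$. Suppose also that $P_F(X-g)=\xi_1+\xi_2$, where $\xi_1,\xi_2\in F$ and*
$$|\xi_1|^2\le\tau n,\qquad\mathcal M(\xi_1)\preceq\tau I,\qquad\mathbb E|\xi_2|^2\le\kappa n .$$
*Let $A$ be an event determined by $g$, of probability at least $0.999$. Then some $n$ values taken by $X$ on $A$ form a matrix $\mathbf X$ with*
$$\|\mathbf X\|\le R\sqrt d,\qquad s_{\min}(P_F\mathbf X)\ge0.1\sqrt n .$$

*Proof.* Put $\Lambda=100L$. Let $\nu$ be the least integer with $9\cdot2^{-\nu}\le10^{-3}\Lambda^{-2}$. Since $\nu=O(\log L)$, we can fix $c_0$ so that $200\tau(4\nu+8)\le0.01$. Put $\mu=2^{-\nu}\tau/12$ and $q=n/100$.

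**Step 1: isolate the bad coordinates.** Let $Z_0\subset F$ be spanned by the eigenvectors of $\mathcal M(\xi_2)$ with eigenvalue above $\mu$. Then $\dim Z_0\le\kappa n/\mu$. Put $y_0=P_{Z_0}(X+\sqrt\mu\,\gamma)$, where $\gamma$ is an independent standard Gaussian. The Gaussian channel bound gives
$$\mathsf I(g;y_0)\le\tfrac12\dim Z_0\cdot\log(1+L/\mu).$$

Apply Lemma 5 to the projection of $g$ onto $F\ominus Z_0$. Put $Z=Z_0\oplus Z_1$, $s=\dim Z$ and $y=y_0+P_{Z_1}g$. By decreasing $\kappa$, we can make $s/n$ as small as we like. We obtain
$$P_FX=y+g'+\xi_1'+\xi_3,\tag{4}$$
where $\xi_1'=(I-P_{Z_0})\xi_1$ and
$$\xi_3=(I-P_{Z_0})\xi_2-\sqrt\mu\,P_{Z_0}\gamma+(P_{F\ominus Z}\,g-g').$$
Here $g'$ is standard Gaussian on $F\ominus Z$ and independent of $y$. Moreover
$$\mathcal M(\xi_3)\preceq12\mu I,\qquad\mathcal M(y)\preceq3LI,\qquad\mathbb E[y\mid g]=P_Zg .$$

**Step 2: one block.** Draw $q$ independent samples, each conditioned on $A$. Conditioning at most doubles second moments, so Lemma 4 applies to
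$$\xi_1'/\sqrt{2\tau n},\qquad\xi_3/\sqrt{2\tau n},\qquad X/\sqrt{2^{\nu+1}Ld}.$$
With probability at least $\frac12e^{-0.002q/\Lambda^2}$, the corresponding sample matrices satisfy
$$\|\Xi_1'\|\le0.01\sqrt n,\qquad\|\Xi_3\|\le0.01\sqrt n,\qquad\|\mathbf X_{\rm block}\|\le0.1R\sqrt d,\tag{5}$$
where $R^2=100\cdot2^{\nu+1}L(4\nu+8)$.

Let $\phi(t)=\min(|t|,\Lambda)$, and note that $\phi(t)\ge|t|-t^2/(4\Lambda)$. For a unit vector $v\in Z$, Jensen's inequality given $g$ yields
$$\mathbb E[\phi(\langle y,v\rangle)\mid A]\ge\sqrt{2/\pi}-\sqrt{0.001}-0.01\ge0.75 .$$
Consider the largest shortfall, over such $v$, of the sample mean of $\phi(\langle y,v\rangle)$ below its expectation. By symmetrization and contraction, its mean is at most $2\sqrt{4Ls/q}$, which is at most $0.05$ for small $\kappa$. By the bounded differences inequality, it exceeds $0.15$ with probability at most $e^{-0.02q/\Lambda^2}$. Outside that event, the $s\times q$ sample matrix of $y$ satisfies
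$$Y_0Y_0^\top\succeq0.36\,qI .\tag{6}$$

Call a block of $q$ samples *good* if all its samples lie in $A$ and (5) and (6) hold. For large $n$, an unconditioned block is good with probability at least
$$0.999^q\cdot\tfrac14e^{-0.002q/\Lambda^2}\ge e^{-0.002q}.$$
Since $y$ and $g'$ are independent, we can fix one $Y_0$ satisfying (6) and a set $\mathcal G$ of $(n-s)\times q$ matrices with two properties. The set $\mathcal G$ has Gaussian measure at least $e^{-0.002q}$. Each member of $\mathcal G$ is the $g'$-matrix of a good block whose $y$-matrix is $Y_0$.

**Step 3: assemble 100 blocks.** Put $Y=(Y_0,\dots,Y_0)$, so that $YY^\top\succeq0.36\,nI$. Let the rows of the $(n-s)\times n$ matrix $O$ be a Haar orthonormal basis of $\ker Y$. The rows of $Y$ and $O$ are orthogonal to each other, so
$$s_{\min}\begin{pmatrix}Y\\ \sqrt n\,O\end{pmatrix}\ge0.6\sqrt n .$$

Each diagonal block of the projection onto the row space of $Y$ has norm at most $1/100$. So each column block of $O$ has a polar decomposition $O_a=Q_aT_a$ with $0.99I\preceq T_a^2\preceq I$. By left invariance, $Q_a$ is a Haar frame.

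Let $S_a$ be an independent copy of the square root of the Gram matrix of a standard Gaussian $(n-s)\times q$ matrix. Then each $G_a=Q_aS_a$ is standard Gaussian, although the blocks depend on one another. We may assume $s\le n/100$. By (F1) and a union bound, some outcome satisfies
$$\|S_a/\sqrt n-I\|\le0.11,\qquad\operatorname{dist}_F(G_a,\mathcal G)<0.1\sqrt q\qquad\text{for all }a,$$
where $\operatorname{dist}_F$ is Frobenius distance.

The first bound shows that $G=(G_a)_a=O\operatorname{diag}(T_a^{-1}S_a)$ is within $0.12\sqrt n$ of $\sqrt n\,O$ in operator norm. By the second, we can move every $G_a$ into $\mathcal G$ while changing $G$ by at most $0.1\sqrt n$. Let $\mathbf X$ consist of the 100 corresponding good blocks. By (4) and (5), we have $\|\mathbf X\|\le R\sqrt d$ and
$$s_{\min}(P_F\mathbf X)\ge(0.6-0.12-0.1-0.1-0.1)\sqrt n\ge0.1\sqrt n .\qquad∎$$

We now combine the lemmas.

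**Theorem 1** (restated). *For every $C>1/\sqrt2$ there is $c(C)>0$ such that $e_d(C)\ge c(C)$ for all $d$.*

*Proof.* Choose the constants in the following order. All depend only on $C$.

1. Choose $\tau\in(0,1)$ with $\tau\le c_0/\log(c_2/\tau)$, and put $L=c_2/\tau$.
2. Take $\kappa$ and $R$ from Lemma 6.
3. Choose $\delta\le\min(\tau/c_2,\,0.1)$ with $L(2c_1+8)\delta\le\kappa$.
4. Put $\rho=\delta^3/(4\sqrt{c_1})$.

By (2), we may assume that $d$ is large. Fix a subspace $E$ that satisfies Lemma 3, and also Lemma 2 with $\epsilon=\rho$. Given $D$, take $\Sigma,x,X$ from Lemma 3. Then take $K,U,W$ from Lemma 2.

**Selecting the bulk.** At most $\delta^2d$ singular values of $W\Sigma^{1/2}$ exceed $\sqrt{c_1}/\delta$. At least $d-m-\rho d$ singular values of $WK$ are at least $1/2$. Since $WK=(W\Sigma^{1/2})(\Sigma^{-1/2}K)$, the matrix $\Sigma^{-1/2}K$ has at least $d-m-2\delta^2d$ singular values that are at least $\delta/(2\sqrt{c_1})$.

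Apply (F6) with $t=\delta^2$, and then discard at most 99 more columns. This gives a submatrix $K'$ of $K$ with $d-n$ columns such that
$$s_{\min}(\Sigma^{-1/2}K')\ge\rho,\qquad m\le n\le m+5\delta^2d,\qquad100\mid n .$$
Let $F$ be the orthogonal complement of the column space of $\Sigma^{-1/2}K'$. Then $\dim F=n$, and every $z$ satisfies
$$\operatorname{dist}(z,F)\le\rho^{-1}|K'^\top\Sigma^{-1/2}z| .\tag{7}$$

**The uncovered space is close to $\widetilde E=\Sigma^{1/2}E$.** We have $U^\top e=0$ for $e\in E$. By item 3 of Lemma 2, there is a subspace $E_0\subset E$ of codimension at most $\rho d$ on which $|K^\top W^\top e|\le\rho|e|$. Applying (7) to $z=\Sigma^{1/2}W^\top e$ gives
$$\operatorname{dist}(\Sigma^{1/2}e,F)\le|\Sigma^{1/2}(W-I)^\top e|+|e|\qquad(e\in E_0).$$

Choose an orthonormal basis $(e_i)$ of $E_0$ for which the vectors $\Sigma^{1/2}e_i$ are also orthogonal. Each of these has squared norm at least $1/\delta$. Item 2 of Lemma 2 therefore gives
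$$\operatorname{tr}\big(P_{\widetilde E}(I-P_F)\big)\le\rho d+2\delta(c_1+1)m .$$
It follows that
$$\operatorname{tr}\big(P_F(I-P_{\widetilde E})\big)=n-m+\operatorname{tr}\big(P_{\widetilde E}(I-P_F)\big)\le(2c_1+8)\delta m .\tag{8}$$

**Completion.** We apply Lemma 6 to $g=\Sigma^{-1/2}x$ and $\Sigma^{-1/2}X$, with
$$\xi_1=P_FP_{\widetilde E}\Sigma^{-1/2}\xi,\qquad\xi_2=P_F(I-P_{\widetilde E})\Sigma^{-1/2}\xi .$$
Since $\Sigma^{-1/2}E^\perp$ is orthogonal to $\widetilde E$, we have $\xi_1=P_FP_{\widetilde E}\Sigma^{-1/2}P_E\xi$. So item 2 of Lemma 3 gives both conditions on $\xi_1$. By (8) and $\mathcal M(\Sigma^{-1/2}\xi)\preceq LI$, we have $\mathbb E|\xi_2|^2\le\kappa n$.

Divide the resulting values of $X$ by $\sqrt d$. They form a $d\times n$ matrix $K''$ whose columns are multiples of key terms, of norm at most $\sqrt{c_2}$. Lemma 6 gives
$$\|\Sigma^{-1/2}K''\|\le R,\qquad|K''^\top\Sigma^{-1/2}z|\ge0.1\sqrt\delta\,|z|\quad(z\in F).$$
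For arbitrary $z$, this implies
$$0.1\sqrt\delta\,|P_Fz|\le|K''^\top\Sigma^{-1/2}z|+R\operatorname{dist}(z,F).$$
Together with (7), this yields
$$K'K'^\top+K''K''^\top\succeq c'\Sigma\succeq c'(\tau/c_2)D$$
for some $c'=c'(C)>0$. The matrices $K'$ and $K''$ have exactly $d$ columns in total. Each column is a key term multiplied by a scalar of size at most $\max(b,\sqrt{c_2})$. Removing these scalars costs a factor depending only on $C$. ∎

## Appendix D: Proof of Theorem 2

Since $e_d(C)$ is nondecreasing in $C$, we may assume $C\ge1/\sqrt2$. Fix $0<\alpha<\arccos C$ and a unit vector $h$. Consider the unit vectors whose angle to the line $\mathbb Rh$ lies outside $(\pi/4-\alpha,\pi/4+\alpha)$. Every unit vector is within angle $\alpha$ of this set, so the set contains a finite $C$-rich subset $\mathcal K$.

Put $\rho=\sin^2(\pi/4-\alpha)$. Call a key term *polar* if $|P_{h^\perp}k|^2\le\rho$. Every other key term has $\langle k,h\rangle^2\le\rho$.

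Take $D=\frac12(I+d\,hh^\top)$, which has trace $d$. Suppose that $\sum_{j\le d}k_jk_j^\top\succeq\lambda D$ with $\lambda>2\rho$, and let $q$ be the number of polar terms used. Testing against $h$ gives $\lambda d/2\le q+d\rho$. Thus
$$q\ge(\lambda-2\rho)d/2 .$$

The Gram matrix of the $d$ vectors $P_{h^\perp}k_j$ has $d-1$ eigenvalues at least $\lambda/2$. By interlacing, its principal submatrix on the polar terms has $q-1$ such eigenvalues. The trace of that submatrix is at most $q\rho$, so $(q-1)\lambda/2\le q\rho$. Equivalently,
$$q(\lambda-2\rho)\le\lambda .$$

The two bounds give $(\lambda-2\rho)^2\le2\lambda/d$, and hence $\sqrt\lambda\le\sqrt{2\rho}+\sqrt{2/d}$. This last inequality also holds when $\lambda\le2\rho$. Finally, $\sqrt{2\rho}=\cos\alpha-\sin\alpha$, and we let $\alpha$ increase to $\arccos C$. ∎

## Appendix E: Proof of Theorem 3

**Key terms.** Let $v_0,\dots,v_r$ be an orthonormal basis, where $r=d-1$. Define $h$ and $k_1,\dots,k_r$ by (1), and put $\varphi=\arcsin(r^{-1/2})$. Choose $d$ large enough that $4\varphi\le\arccos C$ and $d>2/N$.

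Start from a net with covering angle $\varphi$. For each $j\ge1$, delete the points within angle $2\varphi$ of $\pm v_j$ and add $\pm k_j$. The resulting set has covering angle at most $4\varphi$, so it is $C$-rich. The term nearest to $\pm v_j$ is $\pm k_j$.

**Clients.** Every client has $2r$ arms. Client 1 has an orthonormal basis containing $h$, together with the negatives of $d-2$ of its vectors, including $-h$. Every other client has the arms
$$\sqrt{1-j^2\eta^2}\,v_0\pm j\eta\,v_j,\qquad j=1,\dots,r,$$
where $\eta>0$ is chosen small after $M$ and $T$. All noise is standard Gaussian.

For the other clients, the G-optimal information matrix is the unique maximizer of the determinant, so it is diagonal by symmetry. Its eigenvalue at $v_j$ is $(1+o(1))j^2\eta^2/r$ as $\eta\to0$. These eigenvalues are distinct and lie below the first-phase threshold $1/(dN)$, while the eigenvalue at $v_0$ lies above it. So these clients ask only about the terms $\pm k_j$, which are all orthogonal to $h$.

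**Regret.** Let $G$ be the server's Gram matrix after phase 1. For small $\eta$, the other clients contribute at most $1$ in total to $h^\top Gh$. Client 1 makes $O(\log T)$ observations in this phase. Hence $h^\top Gh\le\Delta^{-2}$ for some $\Delta=\Theta(1/\sqrt{\log T})$.

Set $\theta^*=\Delta h$. The estimate $\langle\widehat\theta_1,h\rangle$ is Gaussian with mean $\Delta$ and variance $h^\top G^{-1}h\ge\Delta^2$. It is therefore at most $-\Delta$ with probability at least $\Pr(N(0,1)\le-2)>0.02$.

On that event, the arm $-h$ appears better than $h$ by at least $2\Delta$. For large $T$ this exceeds the elimination threshold $\sqrt{N/M}$. Client 1 then discards its optimal arm $h$ and loses at least $\Delta$ in each of the remaining $T-O(\log T)$ rounds. ∎

## Appendix F: Related Work

**Key-Term Selection.** Zhang et al. [2020] introduced conversational bandits. Wang et al. [2023] explore with a barycentric spanner, which is a saturated design. Li et al. [2024] combine the richness assumption with a budget of $d$ terms per phase, and our question comes from that combination. Liu et al. [2025] give later adaptive selection rules. To our knowledge, none of these works determines when a saturated set of key terms loses only a constant factor.

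**Selecting Exactly $d$ Vectors.** The closest general result is the $O(d^2)$ rounding guarantee of Lau et al. [2025]. They note an integrality gap of $d$ for general vector sets, so Theorem 1 needs a hypothesis such as richness. The conjecture of Goreinov et al. [1997], proved for two columns by Sengupta and Pautov [2026], would give smallest eigenvalue $1/d$ for unit-norm tight frames. Dimension-free bounds are known for particular sets. Dong and Rudelson [2022] find well-conditioned bases among sign vectors and in exponentially large random frames. Zakharov [2023] finds orthonormal bases in subsets of the sphere of large measure. Our sets are arbitrary finite nets.

**Techniques.** Lemma 4 adapts the barrier method of Batson et al. [2012], with the higher-power potentials of Allen-Zhu et al. [2015] and the random sampling of Lee and Sun [2015]. The triangular coupling in Lemma 5 is the one used by Talagrand [1996]. Lemma 2 treats elimination as a matrix martingale, an idea from Kyng and Sachdeva [2016]. Reserving a random part to finish an approximate construction follows the absorbing method of extremal combinatorics.
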